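\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Conditioning on the energy replaces the self-overlap correction]{Conditioning on the energy replaces the self-overlap correction in vector SK and scalar $p$-spin models}
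\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the self-overlap of a spin glass is not constant, the Parisi formula contains an outer supremum, which disappears if a self-overlap correction is added to the Hamiltonian. We show that conditioning on the energy has the same effect. We treat the Sherrington--Kirkpatrick model with vector spins, conditioned on its matrix-valued energy, and scalar mixed $p$-spin models with finitely many terms, conditioned on each term. The spin distribution is any compactly supported measure. At every positive definite level in the interior of the attainable range, the entropy of the super-level set is the infimum of a Parisi-type functional, and the self-overlap concentrates on this set. This includes levels where the entropy is not the Legendre transform of the free energy. For pure scalar $p$-spin models, the entropy at level $e$ is concave in $e^{2/(p+1)}$, this exponent is optimal, and the self-overlap concentrates under the uncorrected Gibbs measure at all but countably many temperatures. For vector spins, the key input is the Wigner--Yanase concavity theorem.
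\end{abstract}

\maketitle

\section{Introduction}

For soft and vector spins, Panchenko \cite{pan05,pan.vec} expressed the limit free energy as a supremum, over the self-overlap, of a Parisi infimum. H.-B.~Chen \cite{chen} showed that only the infimum remains once half of the variance is subtracted from the Hamiltonian. The self-overlap of this corrected model concentrates \cite{chen.self}. However, the correction changes the energy landscape. It is also quadratic in the inverse temperature, so it dominates the disorder at low temperature. When it is removed, the supremum comes back, and several self-overlaps may coexist.

We ask whether this coexistence belongs to the landscape or to the canonical ensemble. Can two different self-overlaps compete among the configurations that reach a given energy? For two basic families of models, we show that they cannot. On the super-level sets of the uncorrected energy, one recovers both an infimum formula and the concentration of the self-overlap.

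The reason is that the temperature is a free Lagrange multiplier on a level set. We let it depend on the self-overlap so that the variance of the cavity field stays fixed. Along these curves, the Parisi functional is concave in the self-overlap.

\subsection*{Setting and main results}

We write $\S^D$, $\S^D_+$, $\S^D_{++}$ for the symmetric, positive semi-definite, and positive definite $D\times D$ matrices, and $\succeq$, $\succ$ for the associated orders. We set $a\cdot b=\tr(ab^\T)$ and $|a|=\sqrt{a\cdot a}$.

Let $P_1$ be a nonzero finite measure on $\R^D$ with compact support, and let $P_N=P_1^{\otimes N}$. A configuration $\sigma\in\R^{D\times N}$ has columns $\sigma_1,\dots,\sigma_N$ and self-overlap $R=\sigma\sigma^\T/N$. Its energy $\cE_N(\sigma)$ lies in a subspace $\V$ of $\S^n$. We consider two models, in which the couplings $g$ are independent standard Gaussian variables.
\begin{itemize}
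\item[(A)] \emph{The vector Sherrington--Kirkpatrick (SK) model.} Here $D\geq1$ is arbitrary, $n=D$, $\V=\S^D$, $p=2$, and
\[
\cE_N(\sigma)=\frac{1}{\sqrt2\,N^{3/2}}\sum_{i,j=1}^N g_{ij}\,\frac{\sigma_i\sigma_j^\T+\sigma_j\sigma_i^\T}{2}.
\]
\item[(B)] \emph{The scalar mixed model.} Here $D=1$, the integers $p_1,\dots,p_n\geq2$ are given, and $p=\max_kp_k$. The space $\V$ consists of the diagonal matrices, and the $k$-th diagonal entry of $\cE_N(\sigma)$ is
\[
\frac{1}{\sqrt{p_k}\,N^{(p_k+1)/2}}\sum_{i_1,\dots,i_{p_k}=1}^N g^{(k)}_{i_1\dots i_{p_k}}\sigma_{i_1}\cdots\sigma_{i_{p_k}}.
\]
The case $n=1$ is the \emph{pure scalar model}.
\end{itemize}
Let $\V_{++}=\V\cap\S^n_{++}$. An inverse temperature is an element $M\in\V_{++}$. The Hamiltonian $NM\cdot\cE_N(\sigma)$ has covariance $N\xi_M(\sigma\sigma'^\T/N)$, where
\[
\xi_M(a)=\frac12\tr(MaMa^\T)\quad\text{in (A)},\qquad \xi_M(a)=\sum_{k=1}^n\frac{M_k^2}{p_k}a^{p_k}\quad\text{in (B)}.
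\]
For $b\in\S^D_+$, let $\xi_M^*(b)=\sup_{a\in\S^D_+}\{a\cdot b-\xi_M(a)\}$. We study the entropy
\[
S_N(e)=\frac1N\log P_N\left(\cE_N\succeq e\right),\qquad e\in\V_{++}.
\]

To describe its limit, we use the notation of \cite{chen}. The set $\Pi$ consists of the left-continuous increasing paths $q:[0,1]\to\S^D_+$. The random measure $\mathfrak R$ is the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\mathfrak R$, the $\R^D$-valued process $w^q$ is centered Gaussian with $\E w^q(\alpha)w^q(\alpha')^\T=q(\alpha\wedge\alpha')$. The one-spin functional, without any correction, is
\[
\phi(q)=\E\log\iint\exp\left(w^q(\alpha)\cdot\tau\right)\d P_1(\tau)\,\d\mathfrak R(\alpha).
\]
For $c\in\V_{++}$ and $z\in\S^D_{++}$, let $M(c,z)$ be the unique $M\in\V_{++}$ such that
\[
MzM=c\quad\text{in (A)},\qquad M_k^2z^{p_k-1}=c_k\ \text{ for all $k$}\quad\text{in (B)}.
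\]
Set $\bar c=c$ in (A) and $\bar c=\tr c$ in (B). Then the variance of the cavity field,
\begin{equation}\label{e.fixed}
\nabla\xi_{M(c,z)}(z)=\bar c,
\end{equation}
does not depend on $z$. We define
\begin{gather*}
\Theta(c,q,e)=\inf_{z\in\S^D_{++}}\left\{M(c,z)\cdot e+\frac12\int_0^1\left(\xi^*_{M(c,z)}(\bar c)-\xi^*_{M(c,z)}(q(s))\right)\d s\right\},\\
\cS(e)=\inf\left\{\phi(q)-\Theta(c,q,e):\ c\in\V_{++},\ q\in\Pi,\ q(1)=\bar c\right\}.
\end{gather*}
The term $\Theta$ does not involve $P_1$. It is the value of a finite-dimensional convex problem (Lemma~\ref{l.concave}), and it has a closed form in the pure scalar model. The function $\cS:\V_{++}\to[-\infty,\infty)$ is decreasing. We set
\[
\cO=\left\{e\in\V_{++}:\ \cS(e')>-\infty\text{ for some }e'\succ e\right\}.
\]

\begin{theorem}[Entropy formula]\label{t.main}
In models \textup{(A)} and \textup{(B)}, for every $e\in\V_{++}$, we have $\limsup_{N\to\infty}S_N(e)\leq\cS(e)$ almost surely. Moreover:
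\begin{enumerate}
\item if $e\in\cO$, then $\lim_{N\to\infty}S_N(e)=\cS(e)$ almost surely;
\item if $\cS(e')=-\infty$ for some $0\prec e'\prec e$, then almost surely, for large $N$, no $\sigma\in\supp P_N$ satisfies $\cE_N(\sigma)\succeq e$.
\end{enumerate}
\end{theorem}

Hence $\cO$ is the interior of the set of attainable positive definite levels. It is nonempty whenever $P_1$ is not carried by an affine hyperplane (Lemma~\ref{l.nonempty}).

Let $\nu_\sigma=\frac1N\sum_i\delta_{\sigma_i}$, and let $\|\mu-\mu'\|=\sup_{0\leq V\leq1}|\mu(V)-\mu'(V)|$ be the total variation distance. On a super-level set, $\nu_\sigma$ obeys the same Hoeffding bound as for independent spins.

\begin{theorem}[Concentration without correction]\label{t.conc}
In models \textup{(A)} and \textup{(B)}, for every $e\in\cO$, there is a deterministic probability measure $\mu_e$ such that, for every continuous $V:\R^D\to[0,1]$ and every $r>0$, almost surely,
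\[
\limsup_{N\to\infty}\frac1N\log P_N\left(|\nu_\sigma(V)-\mu_e(V)|\geq r\ \middle|\ \cE_N\succeq e\right)\leq-2r^2.
\]
In particular, $R$ concentrates at $\int\tau\tau^\T\d\mu_e(\tau)$ under this conditional measure. The map $e\mapsto\mu_e$ is continuous on $\cO$ in total variation, and
\begin{equation}\label{e.pinsker}
2\|\mu_e-\mu_{e'}\|^2\leq\cS(e)-\cS(e')\qquad\text{for $e\preceq e'$ in $\cO$}.
\end{equation}
\end{theorem}

We deduce that distinct self-overlaps cannot coexist in the canonical ensemble at a common positive definite energy. Let
\[
f(M)=\lim_{N\to\infty}\frac1N\E\log\int\exp(NM\cdot\cE_N)\,\d P_N
\]
be the uncorrected free energy, and let $G_{N,M}$ be the associated Gibbs measure.

\begin{corollary}\label{c.gibbs}
In models \textup{(A)} and \textup{(B)}, suppose that $f$ is differentiable at $M\in\V_{++}$ and that $\nabla f(M)\succ0$. Then, almost surely, $\nu_\sigma$ and $R$ converge in $G_{N,M}$-probability to deterministic limits. In the pure scalar model, differentiability alone suffices, so the conclusion holds for all but countably many $M>0$.
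\end{corollary}

For the pure scalar model, set
\[
\Theta_p(q)=\frac{p+1}{2}\left(\frac1p\int_0^1\left(q(1)^{\frac p{p-1}}-q(s)^{\frac p{p-1}}\right)\d s\right)^{\frac{p-1}{p+1}}.
\]

\begin{theorem}[Pure scalar models]\label{t.pure}
In the pure scalar model, the following holds.
\begin{enumerate}
\item For $e>0$, we have
\[
\cS(e)=\inf_{q\in\Pi,\ q(1)>0}\left\{\phi(q)-e^{\frac2{p+1}}\,\Theta_p(q)\right\}.
\]
In particular, $t\mapsto\cS(t^{(p+1)/2})$ is concave for every $P_1$.
\item For every $1\leq a<(p+1)/2$, there is a measure $P_1$ on $\{-1,0,1\}$ for which $t\mapsto\cS(t^a)$ is not concave on $\{t>0:t^a\in\cO\}$.
\item If $P_1$ is the counting measure on a finite set $\Sigma\subseteq\R$, then almost surely
\[
\lim_{N\to\infty}\max_{\sigma\in\Sigma^N}\cE_N(\sigma)=\inf_{q\in\Pi,\ \Theta_p(q)>0}\left(\frac{\phi(q)}{\Theta_p(q)}\right)^{\frac{p+1}2}.
\]
\end{enumerate}
\end{theorem}

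\begin{remark}
In (A), let $P_1$ be uniform on the vertices of a centered regular simplex in $\R^{\kappa-1}$. Then $N\tr\cE_N$ is the Potts Hamiltonian with $\kappa$ colors, up to a factor and a term independent of $\sigma$. The set $\{\cE_N\succeq tI\}$ is invariant under permutations of the colors. By Theorem~\ref{t.conc}, its typical configurations are balanced, for every $\kappa\geq2$ and every $t$ with $tI\in\cO$. By contrast, the Gibbs measure can break color symmetry when $\kappa\geq58$ \cite{mourrat.color}.
\end{remark}

We do not treat general covariance functions when $D\geq2$, levels that are not positive definite, or levels on the boundary of $\cO$.

\subsection*{Related works}

The Parisi formula for Ising spins was proved by Guerra \cite{guerra} and Talagrand \cite{talagrand}, and for general mixtures by Panchenko (see \cite{pan.book}). There the self-overlap is constant and the free energy is differentiable in the temperature \cite{pan.diff}, so the entropy follows by a Legendre transform. By Theorem~\ref{t.pure}~(2) with $a=1$, this fails for soft spins. One can instead take the Legendre transform at each fixed self-overlap in the formulae of \cite{pan05,pan.vec}. This leaves an outer supremum, with no information on the number of maximizers. The same supremum appears when the ground state energy is computed from formulae at fixed self-overlap, such as the one in \cite{jagannath.sen}. The Ising ground state formula is due to Auffinger and W.-K.~Chen \cite{auffinger.chen}.

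The correction comes from Mourrat's Hamilton--Jacobi approach, and its removal goes back to \cite{mourrat.panchenko}. Our spin glass inputs are the corrected Parisi formula \cite{chen,chen.mourrat} and the description of the endpoint of nearly optimal paths \cite{chen.self}. We also borrow from \cite{pan.diff,chen.self} the principle that a convex function given by a Parisi infimum is differentiable. H.-B.~Chen and Issa \cite{chen.issa} used this principle to obtain large deviations for empirical averages under Gibbs measures. Their rate function for the uncorrected model is a difference of convex functions and may have several zeros. The recent works \cite{ho,chen.ho.issa} on non-convex vector models also address the canonical free energy. For general spin distributions, the concentration results for the self-overlap that we know require the correction, a perturbation, a generic additional field, or high temperature.

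In physics, first-order transitions with a jump of the self-overlap were found in \cite{ghatak,crisanti.leuzzi}, and the resulting inequivalence of ensembles was studied with replicas in \cite{bertalan}. Conditioning on the energy does not prevent jumps in general, as the Blume--Emery--Griffiths model shows \cite{barre}. In that work the crystal field is counted in the energy, whereas here it is part of $P_1$. The idea of reaching a non-concave entropy through a penalized ensemble is developed in \cite{costeniuc}, where the penalty is a function of the energy. In our proof, the self-overlap correction plays that role. The trace concavity that we need is due to Wigner and Yanase \cite{wigner.yanase} and is a special case of Lieb's theorem \cite{lieb}.

\subsection*{Comments on variational formulae}

Let $\psi(M,y)$ be the limit of the corrected free energy with the additional field $y\cdot\sigma\sigma^\T$ (see Section~\ref{s.corrected}). The Hopf--Lax formula of \cite[Theorem~1.2]{chen} and \cite[Proposition~8.4]{chen.mourrat} gives
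\[
\inf_{M\succ0}\{f(M)-M\cdot e\}=\inf_{M\succ0}\,\sup_{y\succeq0}\left\{\psi(M,y)-\tfrac12\xi_M^*(2y)-M\cdot e\right\}.
\]
In (A) and in the pure scalar model, our proof shows that, for $e\in\cO$,
\[
\cS(e)=\inf_{y\succ0}\,\sup_{M\succ0}\left\{\psi(M,y)-\tfrac12\xi_M^*(2y)-M\cdot e\right\}.
\]
The entropy is thus obtained from the same functional by exchanging the roles of the temperature and the Hopf--Lax variable. The first expression is concave in $e$, so the two can differ. The supremum in the second one has a unique maximizer.

\subsection*{Organization of the paper}

Section~\ref{s.corrected} collects properties of the corrected model. Section~\ref{s.upper} contains the concavity lemma and the upper bound. The lower bound and Theorem~\ref{t.main} are proved in Section~\ref{s.lower}. Theorem~\ref{t.conc} and Corollary~\ref{c.gibbs} are proved in Section~\ref{s.conc}, and Theorem~\ref{t.pure} in Section~\ref{s.pure}.

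\section{The corrected free energy}\label{s.corrected}

We denote by $K$ a deterministic constant, independent of $N$, that may change from line to line. Asymptotic statements about random quantities hold almost surely. For large $N$, the injective norms of the arrays $g$ are at most $K\sqrt N$. Hence, for configurations with columns in a fixed ball,
\begin{equation}\label{e.lip}
|\cE_N(\sigma)|\leq K,\qquad|\cE_N(\sigma)-\cE_N(\sigma')|\leq KN^{-1/2}|\sigma-\sigma'|.
\end{equation}
We also have $\cE_N\preceq KR$ in (A) and $|\cE_N|\leq KR$ in (B), so that
\begin{equation}\label{e.nondeg}
\cE_N(\sigma)\succeq e\succ0\quad\Longrightarrow\quad R\succeq K^{-1}\lambda_{\min}(e)I.
\end{equation}

For $M\in\V_{++}$, $y\in\S^D$, and $q\in\Pi$, we set
\begin{gather*}
\psi_N(M,y)=\frac1N\log\int\exp\left(N\left(M\cdot\cE_N-\tfrac12\xi_M(R)+y\cdot R\right)\right)\d P_N,\\
\chi(q,y)=\E\log\iint\exp\left(w^q(\alpha)\cdot\tau+\left(y-\tfrac12q(1)\right)\cdot\tau\tau^\T\right)\d P_1(\tau)\,\d\mathfrak R(\alpha).
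\end{gather*}
Note that $\chi(q,q(1)/2)=\phi(q)$. We write $\langle\cdot\rangle_{M,y}$ for the Gibbs measure associated with $\psi_N(M,y)$, and $\partial_M$, $\partial_y$ for the gradients in $M\in\V$ and $y\in\S^D$.

\begin{theorem}[\cite{chen,chen.self,chen.mourrat}]\label{t.input}
The limit $\psi(M,y)=\lim_{N\to\infty}\E\psi_N(M,y)$ exists, is differentiable in $y$, and satisfies
\begin{equation}\label{e.parisi}
\psi(M,y)=\inf_{q\in\Pi}\left\{\chi(q,y)+\frac12\int_0^1\xi_M^*(q(s))\,\d s\right\}.
\end{equation}
Moreover, $\partial_y\psi(M,y)=\lim_{N\to\infty}\E\langle R\rangle_{M,y}$, and the infimum is unchanged if we require $q(1)=\nabla\xi_M(\partial_y\psi(M,y))$.
\end{theorem}

Formula \eqref{e.parisi} is \cite[Theorem~1.1]{chen} for a tilt of $P_1$, or \cite[Corollary~8.3]{chen.mourrat} if some $p_k$ is odd. The other assertions are in \cite[Theorem~1.1]{chen.self}. We have substituted $q=\nabla\xi_M\circ\pi$ for the path $\pi$ used there. In both models this is a bijection of $\Pi$, and $\xi_M^*(q)=\pi\cdot\nabla\xi_M(\pi)-\xi_M(\pi)$. The references assume that $P_1$ is a probability measure on the unit ball, and we reduce to that case by normalizing and dilating.

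By Gaussian concentration, the Borel--Cantelli lemma, and \eqref{e.lip}, $\psi_N$ converges to $\psi$ locally uniformly, almost surely. Jensen's inequality, applied to $P_N$ and to $\E$, gives
\begin{equation}\label{e.bounds}
-K(1+|y|+|M|^2)\leq\psi(M,y)\leq K(1+|y|).
\end{equation}

\begin{lemma}\label{l.C1}
The function $\psi$ is continuously differentiable on $\V_{++}\times\S^D$, and the gradient of $\E\psi_N$ converges to that of $\psi$.
\end{lemma}

\begin{proof}
Since $\xi_M(R)$ is quadratic in $M$ and $R$ is bounded, $\psi_N(M,y)+K|M|^2$ is convex. So $\psi$ is semiconvex.

For $M$ in a compact set, Theorem~\ref{t.input} allows us to restrict \eqref{e.parisi} to paths with $|q(1)|\leq K$. The Hessian of $\chi(q,\cdot)$ is an averaged covariance of $\tau\tau^\T$, so it is bounded uniformly in $q$. We claim that the Hessian of $M\mapsto\xi_M^*(b)$ is locally bounded, uniformly in $|b|\leq K$. In (A), this follows from
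\begin{equation}\label{e.xistar}
\xi_M^*(b)=\tfrac12\tr(M^{-1}bM^{-1}b).
\end{equation}
In (B), let $b=\xi_M'(a)$ with $a>0$. In the variables $M_k^2$, the first derivatives of $\xi^*_M(b)$ are $-a^{p_k}/p_k$, and the second derivatives are $a^{p_k+p_l-2}/\xi_M''(a)\leq a^{p_l}/M_k^2$. This proves the claim.

Hence $\psi$ is also locally semiconcave. A function that is locally both semiconvex and semiconcave is $C^1$. The convergence of gradients follows from the convexity of $\E\psi_N+K|M|^2$.
\end{proof}

The self-overlap and the energy of the corrected model are described by
\[
\hat z(M,y)=\partial_y\psi(M,y),\qquad\hat e(M,y)=\partial_M\psi(M,y)+\tfrac12(\partial_M\xi_M)(\hat z(M,y)).
\]

\begin{lemma}\label{l.tilt}
Under $\langle\cdot\rangle_{M,y}$, the pair $(R,\cE_N)$ converges in probability to $(\hat z,\hat e)$. For every $e\in\V_{++}$ with $e\prec\hat e$,
\[
\liminf_{N\to\infty}S_N(e)\geq\psi(M,y)-y\cdot\hat z+\tfrac12\xi_M(\hat z)-M\cdot\hat e.
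\]
\end{lemma}

\begin{proof}
Let $X=(\cE_N-\frac12\partial_M\xi_M(R),R)$. For $(a,b)\in\V\times\S^D$ and small $t$, we have
\[
\frac1N\log\left\langle e^{Nt(a,b)\cdot X}\right\rangle_{M,y}=\psi_N(M+ta,y+tb)-\psi_N(M,y)+O(t^2),
\]
uniformly in $N$. By Lemma~\ref{l.C1} and Chernoff's bound, $X$ converges in probability to $(\partial_M\psi,\partial_y\psi)$. This gives the first assertion.

For small $\delta>0$, the set $\{|R-\hat z|\leq\delta,\ |\cE_N-\hat e|\leq\delta\}$ is contained in $\{\cE_N\succeq e\}$, and its Gibbs probability tends to one. On this set, the Gibbs density with respect to $P_N$ is at most
\[
\exp\left(N\left(M\cdot\hat e-\tfrac12\xi_M(\hat z)+y\cdot\hat z-\psi_N(M,y)+K\delta\right)\right).
\]
Sending $N\to\infty$ and then $\delta\to0$ gives the second assertion.
\end{proof}

\begin{lemma}\label{l.nonempty}
Suppose that $P_1$ is not carried by an affine hyperplane. For every $\delta>0$, there is $e\in\V_{++}$ such that $\liminf_{N\to\infty}S_N(e)\geq\log P_1(\R^D)-\delta$.
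\end{lemma}

\begin{proof}
We may assume that $P_1$ is a probability measure. Let $m=\int\tau\,\d P_1$ and $z_0=\int\tau\tau^\T\d P_1$. The assumption means that $z_0\succ mm^\T$. Take $y=0$ and $M=\beta M_0$ with $\beta\in(0,1)$, where $M_0=z_0^{-1}$ in (A) and $M_0=I$ in (B).

By \eqref{e.lip}, the Gibbs density is at most $e^{K\beta N}$. Hoeffding's inequality then shows that $R$ and the overlap $R'=\sigma\sigma'^\T/N$ of two replicas are within $K\sqrt\beta$ of $z_0$ and $mm^\T$, with Gibbs probability tending to one. Gaussian integration by parts gives $\partial_M\E\psi_N=-\frac12\E\langle\partial_M\xi_M(R')\rangle_{M,0}$. Since $\partial_M\xi_M$ is linear in $M$, Lemma~\ref{l.C1} yields $\hat e=\beta e_1+O(\beta^{3/2})$, where
\[
e_1=\tfrac12\left(z_0-(m\cdot z_0^{-1}m)\,mm^\T\right)\ \text{ in (A)},\qquad(e_1)_k=\frac{z_0^{p_k}-m^{2p_k}}{p_k}\ \text{ in (B)}.
\]
In both cases $e_1\succ0$, because $z_0\succ mm^\T$ and thus $m\cdot z_0^{-1}m<1$. So $\hat e\succ0$ for small $\beta$. The set $\{\cE_N\succeq\hat e/2\}$ has Gibbs probability tending to one, and therefore $\liminf_NS_N(\hat e/2)\geq-K\beta$.
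\end{proof}

\section{Upper bound via an adapted temperature}\label{s.upper}

We use the following theorem \cite{wigner.yanase,lieb}: for every $k\in\S^D$,
\begin{equation}\label{e.WY}
u\mapsto\tr\left(u^{1/2}k\,u^{1/2}k\right)\quad\text{is concave on }\S^D_+.
\end{equation}
For $t>0$, we write $e^{(t)}=t^{3/2}e$ in (A) and $e^{(t)}_k=t^{(p_k+1)/2}e_k$ in (B).

\begin{lemma}\label{l.concave}
Fix $c,e\in\V_{++}$. The following holds for $z,z'\in\S^D_{++}$.
\begin{enumerate}
\item For every $b\in\S^D_+$, the function $z\mapsto\xi^*_{M(c,z)}(b)$ is concave. For $b=\bar c$, it is linear and lies between $\frac12\bar c\cdot z$ and $\bar c\cdot z$.
\item The function $z\mapsto M(c,z)\cdot e$ is strictly convex.
\item If $z'\succeq z/2$, then $M(c,z')\preceq2^pM(c,z)$.
\item We have $\log\det M(c,z)=\frac12\log\det c-\gamma\log\det z$ for a constant $\gamma>0$.
\item For $t>0$, we have $\xi^*_{M(c,tz)}=t\,\xi^*_{M(c,z)}$ and $M(c,tz)\cdot e^{(t)}=t\,M(c,z)\cdot e$.
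\end{enumerate}
\end{lemma}

\begin{proof}
In (B), we have $M_k=c_k^{1/2}z^{-(p_k-1)/2}$. So $\xi_M(a)=z\,\zeta(a/z)$ with $\zeta(r)=\sum_kc_kr^{p_k}/p_k$, and $\xi_M^*=z\,\zeta^*$. Since $\zeta^*(\bar c)=\sum_kc_k(1-1/p_k)$, all assertions follow.

In (A), set $u=c^{1/2}zc^{1/2}$, which is linear in $z$. Then $M(c,z)=c^{1/2}u^{-1/2}c^{1/2}$. By \eqref{e.xistar},
\[
\xi^*_{M(c,z)}(b)=\tfrac12\tr\left(u^{1/2}k\,u^{1/2}k\right),\qquad k=c^{-1/2}b\,c^{-1/2}.
\]
This is concave by \eqref{e.WY}, and it equals $\frac12c\cdot z$ when $b=c$. Next, we use
\[
u^{-1/2}=\frac1\pi\int_0^\infty(u+sI)^{-1}s^{-1/2}\,\d s.
\]
The resolvent $Q=(u+sI)^{-1}$ is decreasing in $u$, which gives (3). Its second derivative in a direction $h\neq0$ is $2QhQhQ$, which is positive semi-definite and nonzero. Pairing it with $c^{1/2}ec^{1/2}\succ0$ gives (2). Assertions (4) and (5) follow from the formulae above.
\end{proof}

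For $e,c\in\V_{++}$, $z\in\S^D_{++}$, and $q\in\Pi$ with $q(1)=\bar c$, we write $M=M(c,z)$ and define
\begin{align*}
J^e(c,z)&=\psi(M,\bar c/2)-\tfrac12\xi_M^*(\bar c)-M\cdot e,\\
L^e_{c,q}(z)&=\phi(q)+\tfrac12\int_0^1\xi_M^*(q(s))\,\d s-\tfrac12\xi_M^*(\bar c)-M\cdot e.
\end{align*}
By \eqref{e.parisi} and Lemma~\ref{l.concave}~(1), the function $z\mapsto\psi(M(c,z),\bar c/2)$ is an infimum of concave functions. Hence both $J^e(c,\cdot)$ and $L^e_{c,q}$ are the sum of a concave function and the strictly concave function $-M(c,\cdot)\cdot e$. Formula \eqref{e.parisi} also gives $J^e(c,\cdot)\leq L^e_{c,q}$. Therefore,
\begin{equation}\label{e.TS}
\cT(e):=\inf_c\sup_zJ^e(c,z)\ \leq\ \inf_{c,q}\sup_zL^e_{c,q}(z)=\cS(e).
\end{equation}
We also record that \eqref{e.fixed} implies
\begin{equation}\label{e.fenchel}
\xi_M^*(\bar c)=\bar c\cdot z-\xi_M(z)\qquad\text{for }M=M(c,z).
\end{equation}

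\begin{proposition}\label{p.upper}
For every $e\in\V_{++}$, we have $\limsup_{N\to\infty}S_N(e)\leq\cT(e)$.
\end{proposition}

\begin{proof}
Fix $c\in\V_{++}$ and $\eta>0$. Given $z\in\S^D_{++}$, take $M=M(c,z)$ and $y=\bar c/2$. By \eqref{e.fenchel}, there is a neighborhood $U_z$ of $z$ such that
\[
M\cdot\cE_N-\tfrac12\xi_M(R)+y\cdot R\geq M\cdot e+\tfrac12\xi_M^*(\bar c)-\eta
\]
whenever $\cE_N\succeq e$ and $R\in U_z$. Comparing with the definition of $\psi_N(M,y)$, we get
\[
\limsup_{N\to\infty}\frac1N\log P_N(\cE_N\succeq e,\ R\in U_z)\leq J^e(c,z)+\eta.
\]
By \eqref{e.nondeg}, the self-overlaps of configurations with $\cE_N\succeq e$ stay in a compact subset of $\S^D_{++}$. Covering it by finitely many sets $U_z$ gives $\limsup_NS_N(e)\leq\sup_zJ^e(c,z)+\eta$. Since $c$ and $\eta$ are arbitrary, the result follows.
\end{proof}

\section{Lower bound via a saddle point}\label{s.lower}

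We look for a corrected Gibbs measure that lives on $\{\cE_N\succeq e\}$ and has almost the largest possible entropy. It will come from a saddle point of $J^e$, after we add a logarithmic barrier.

\begin{lemma}\label{l.saddle}
Let $0\prec e\prec e'$ with $\cT(e')>-\infty$, and let $\eps>0$. There are $c\in\V_{++}$ and $z\in\S^D_{++}$ such that $M=M(c,z)$ and $y=\bar c/2$ satisfy
\[
\hat z(M,y)=z,\qquad\hat e(M,y)=e+\eps M^{-1}.
\]
Moreover, with $\hat e=\hat e(M,y)$ held fixed, $z$ is a critical point of $J^{\hat e}(c,\cdot)$.
\end{lemma}

\begin{proof}
Set $J_\eps(c,z)=J^e(c,z)-\eps\log\det M(c,z)$ and $\Lambda(c)=\sup_zJ_\eps(c,z)$.

\emph{Step 1: the maximum over $z$.} The function $J_\eps$ is $C^1$ by Lemma~\ref{l.C1}. It is strictly concave in $z$, since $J^e$ is and the barrier is concave by Lemma~\ref{l.concave}~(4). From \eqref{e.bounds} and Lemma~\ref{l.concave}, we get
\[
J_\eps(c,z)\leq K(1+\tr c)-\tfrac14\bar c\cdot z-M(c,z)\cdot e-\tfrac\eps2\log\det c+\eps\gamma\log\det z.
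\]
If $\det z\to0$, then $\det M(c,z)\to\infty$, and so $M(c,z)\cdot e\to\infty$. Thus the right side tends to $-\infty$ as $z$ leaves the compact subsets of $\S^D_{++}$, locally uniformly in $c$. Hence the maximizer $z(c)$ exists, is unique, and is continuous in $c$. By the envelope theorem, $\Lambda$ is $C^1$ and $\nabla\Lambda(c)=\partial_cJ_\eps(c,z(c))$. The same argument with $\eps=0$ shows that $J^{e'}(c,\cdot)$ has a maximizer.

\emph{Step 2: the minimum over $c$.} We show that each sub-level set $\{\Lambda\leq\ell\}$ is a compact subset of $\V_{++}$. Let $c$ belong to it, let $z'$ maximize $J^{e'}(c,\cdot)$, and set $M'=M(c,z')$. Then
\[
\ell\geq J_\eps(c,z')\geq\cT(e')+M'\cdot(e'-e)-\eps\log\det M'.
\]
Since $e'\succ e$, this bounds $|M'|$ independently of $c$. For any $r>0$, we have $\xi^*_{M'}(\bar c)\geq r\tr c-\xi_{M'}(rI)$, and so
\[
\cT(e')\leq J^{e'}(c,z')\leq K(1+\tr c)-\tfrac r2\tr c+\tfrac12\xi_{M'}(rI).
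\]
Taking $r=2K+2$ shows that $c$ is bounded. Finally, $M(c,I)=c^{1/2}$. By \eqref{e.bounds} and Lemma~\ref{l.concave}~(1), $J^e(c,I)$ is bounded below for bounded $c$. The inequality $\ell\geq J^e(c,I)-\frac\eps2\log\det c$ then keeps $\det c$ away from zero.

Consequently, $\Lambda$ has a minimizer $c$. With $z=z(c)$, the pair $(c,z)$ is a critical point of $J_\eps$.

\emph{Step 3: the critical point equations.} The map $(c,z)\mapsto(M,y)=(M(c,z),\bar c/2)$ is a diffeomorphism of $\V_{++}\times\S^D_{++}$. Indeed, $z$ is recovered from $\nabla\xi_M(z)=2y$, and then $c$ is recovered from $M$ and $z$. In the new coordinates, $J^e=\psi(M,y)-\frac12\xi_M^*(2y)-M\cdot e$. The supremum defining $\xi^*_M(2y)$ is attained at $z$, so
\begin{equation}\label{e.grad}
\partial_yJ^e=\partial_y\psi-z,\qquad\partial_MJ^e=\partial_M\psi+\tfrac12(\partial_M\xi_M)(z)-e.
\end{equation}
At our critical point, these are equal to $0$ and $\eps M^{-1}$. This gives the two identities. If $e$ is replaced by $\hat e$, both expressions in \eqref{e.grad} vanish, which gives the last assertion.
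\end{proof}

\begin{proposition}\label{p.lower}
If $0\prec e\prec e'$ and $\cT(e')>-\infty$, then $\liminf_{N\to\infty}S_N(e)\geq\cS(e)$.
\end{proposition}

\begin{proof}
Fix $\eps>0$ and take $c,z,M,y,\hat e$ from Lemma~\ref{l.saddle}. Since $\hat e\succ e$, Lemma~\ref{l.tilt} and \eqref{e.fenchel} give
\begin{equation}\label{e.lowJ}
\liminf_{N\to\infty}S_N(e)\geq J^{\hat e}(c,z).
\end{equation}
It remains to compare the right side with $\cS(e)$.

We have $\nabla\xi_M(\partial_y\psi(M,y))=\nabla\xi_M(z)=\bar c$. By Theorem~\ref{t.input}, there is a minimizing sequence $(q_j)$ for \eqref{e.parisi} with $q_j(1)=\bar c$. The functions $L_j=L^{\hat e}_{c,q_j}$ satisfy
\[
L_j\geq J^{\hat e}(c,\cdot),\qquad\lim_{j\to\infty}L_j(z)=J^{\hat e}(c,z).
\]
The paths $q_j$ are uniformly bounded, so the Hessians of $L_j$ are bounded near $z$, uniformly in $j$. For $b\in\S^D$ and small $t>0$, it follows that
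\[
t\,b\cdot\nabla L_j(z)\geq J^{\hat e}(c,z+tb)-L_j(z)-Kt^2.
\]
We send $j\to\infty$, divide by $t$, and send $t\to0$. As $z$ is critical for $J^{\hat e}(c,\cdot)$, we obtain $\liminf_jb\cdot\nabla L_j(z)\geq0$ for every $b$. Hence $\nabla L_j(z)\to0$.

Recall that $L_j$ is the sum of a concave function and the strictly concave function $-M(c,\cdot)\cdot\hat e$, and that the latter does not depend on $j$. So, on a fixed small sphere around $z$,
\[
L_j(z')\leq L_j(z)+\nabla L_j(z)\cdot(z'-z)-\eta
\]
for some $\eta>0$ independent of $j$. For large $j$, we thus have $L_j<L_j(z)$ on this sphere. By concavity, the supremum of $L_j$ is attained inside the sphere, and it is at most $L_j(z)+K|\nabla L_j(z)|$. Therefore,
\begin{equation}\label{e.supL}
\lim_{j\to\infty}\sup L_j=J^{\hat e}(c,z).
\end{equation}

Lastly, we pass from $\hat e$ to $e$. We have $L^e_{c,q_j}=L_j+\eps M(c,\cdot)\cdot M^{-1}$. Let $z'\in\S^D_{++}$ and $z''=(z+z')/2$. Lemma~\ref{l.concave}~(3) gives $M(c,z'')\cdot M^{-1}\leq2^pn$. By concavity,
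\[
L^e_{c,q_j}(z')\leq2L^e_{c,q_j}(z'')-L^e_{c,q_j}(z)\leq2\sup L_j+2^{p+1}n\eps-L_j(z).
\]
Taking the supremum over $z'$ and using \eqref{e.supL}, we get $\cS(e)\leq J^{\hat e}(c,z)+2^{p+1}n\eps$. We combine this with \eqref{e.lowJ} and send $\eps\to0$.
\end{proof}

The assumption in Proposition~\ref{p.lower} involves $\cT$, while $\cO$ is defined through $\cS$. The next lemma relates the two.

\begin{lemma}\label{l.finite}
If $0\prec e\prec e'$ and $\cS(e')>-\infty$, then $\cT(e)>-\infty$.
\end{lemma}

\begin{proof}
We may assume that $P_1$ is a probability measure. Let $Q$ be the uniform probability measure on $\{-r,r\}^D$. For $r\geq1$, we have $\cE_N(r\sigma)\succeq r^2\cE_N(\sigma)$ whenever $\cE_N(\sigma)\succeq0$. By Lemma~\ref{l.nonempty}, we can therefore fix $r$ so large that
\[
\liminf_{N\to\infty}\frac1N\log Q^{\otimes N}(\cE_N\succeq2e')>-\infty.
\]
For $\rho\in(0,1)$, we use a superscript $\rho$ for the quantities associated with $P_1+\rho Q$. Proposition~\ref{p.upper} gives $\cT^\rho(2e')>-\infty$. Since $\phi$ is increasing in the reference measure, Proposition~\ref{p.lower} then gives
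\[
\liminf_{N\to\infty}S_N^\rho(e')\geq\cS^\rho(e')\geq\cS(e').
\]

By \eqref{e.lip}, there is $\delta>0$, independent of $\rho$, such that changing at most $\delta N$ spins within $\supp P_1\cup\supp Q$ moves $\cE_N$ by less than $\lambda_{\min}(e'-e)$. Expand $(P_1+\rho Q)^{\otimes N}$ into $2^N$ product measures. A term with more than $\delta N$ factors $\rho Q$ has total mass at most $\rho^{\delta N}$. Any other term gives $\{\cE_N\succeq e'\}$ mass at most $P_N(\cE_N\succeq e)$, as we see by resampling its $Q$-spins from $P_1$. Hence
\[
S_N^\rho(e')\leq\log2+\max\{\delta\log\rho,\ S_N(e)\}.
\]
Choose $\rho$ with $\log2+\delta\log\rho<\cS(e')$. Then $\liminf_NS_N(e)\geq\cS(e')-\log2$, and Proposition~\ref{p.upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The upper bound follows from Proposition~\ref{p.upper} and \eqref{e.TS}. If $e\prec e'$ and $\cS(e')>-\infty$, then $\cT((e+e')/2)>-\infty$ by Lemma~\ref{l.finite}. So Proposition~\ref{p.lower} applies and proves (1). It also shows that $\cS=\cT$ on $\cO$.

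For (2), suppose that for infinitely many $N$ some $\sigma\in\supp P_N$ satisfies $\cE_N(\sigma)\succeq e$. By \eqref{e.lip}, there is $\eta>0$ such that $\cE_N(\sigma')\succeq e'$ whenever $\max_i|\sigma_i'-\sigma_i|<\eta$. By compactness, the $P_1$-mass of a ball of radius $\eta$ centered in $\supp P_1$ is bounded below. Hence $\cS(e')\geq\limsup_NS_N(e')>-\infty$, a contradiction.
\end{proof}

\section{Concentration without the correction term}\label{s.conc}

\begin{proof}[Proof of Theorem~\ref{t.conc}]
For $\lambda\in\R$, let $\phi_\lambda$ and $\cS_\lambda$ be associated with the measure $e^{\lambda V}P_1$. Since $|\phi_\lambda-\phi|\leq|\lambda|$, the set $\cO$ does not depend on $\lambda$. By Theorem~\ref{t.main},
\[
h(\lambda):=\cS_\lambda(e)=\lim_{N\to\infty}\frac1N\log\int_{\{\cE_N\succeq e\}}e^{N\lambda\nu_\sigma(V)}\,\d P_N(\sigma).
\]
So $h$ is convex. On the other hand, $\partial_\lambda^2\phi_\lambda(q)$ is an averaged variance of $V$ and is at most $1/4$. Since $\Theta$ does not depend on $\lambda$, the function $h(\lambda)-\lambda^2/8$ is an infimum of concave functions. Therefore $h$ is differentiable and
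\[
h(\lambda)\leq h(0)+\lambda h'(0)+\lambda^2/8.
\]
Chernoff's bound with $\lambda=\pm4r$ gives the announced estimate, with $h'(0)$ in place of $\mu_e(V)$. Applying this to a countable dense set of functions $V$, we see that the conditional mean of $\nu_\sigma$ converges weakly to a deterministic probability measure $\mu_e$. It follows that $h'(0)=\mu_e(V)$ for every $V$.

Let $e\preceq e'$ in $\cO$, and suppose that $|\mu_e(V)-\mu_{e'}(V)|>r$. Then all but a vanishing proportion of $\{\cE_N\succeq e'\}$ lies in $\{\cE_N\succeq e,\ |\nu_\sigma(V)-\mu_e(V)|\geq r\}$. Hence $\cS(e')\leq\cS(e)-2r^2$, which proves \eqref{e.pinsker}.

By Lemma~\ref{l.concave}~(5), we have $\Theta(c,q,e^{(t)})=t\,\Theta(c,q,e)$. So $t\mapsto\cS(e^{(t)})$ is concave. For $e\in\cO$, it is finite near $t=1$ and thus continuous there. For small $\delta>0$, every $e'$ close enough to $e$ satisfies $e^{(1-\delta)}\preceq e'\preceq e^{(1+\delta)}$. Comparing both $\mu_e$ and $\mu_{e'}$ with $\mu_{e^{(1-\delta)}}$ through \eqref{e.pinsker} gives the continuity of $e\mapsto\mu_e$.
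\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.gibbs}]
We may assume that $P_1$ is a probability measure. Let $u=\nabla f(M)$. As in Lemma~\ref{l.tilt}, differentiability implies that, for every $\delta>0$, the set
\[
B_\delta=\{u-\delta I\preceq\cE_N\preceq u+\delta I\}
\]
has $G_{N,M}$-probability tending to one. By \eqref{e.lip}, we get $P_N(B_\delta)\geq e^{-KN}$ for large $N$.

Suppose that $u\succ0$. For small $\delta$, the upper bound in Theorem~\ref{t.main} gives $\cS(u-\delta I/2)>-\infty$, so $e_\delta=u-\delta I$ belongs to $\cO$. The partition function is at least $e^{NM\cdot e_\delta}P_N(\cE_N\succeq e_\delta)$. Hence, for every event $A$,
\[
G_{N,M}(A\cap B_\delta)\leq e^{2N\delta\tr M}\,P_N(A\mid\cE_N\succeq e_\delta).
\]
By Theorem~\ref{t.conc}, for each continuous $V:\R^D\to[0,1]$, we have $|\nu_\sigma(V)-\mu_{e_\delta}(V)|\leq2\sqrt{\delta\tr M}$ with $G_{N,M}$-probability tending to one. It follows that $\mu_{e_\delta}$ is Cauchy in total variation as $\delta\to0$, and that $\nu_\sigma$ converges weakly to its limit, in probability.

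In the pure scalar model, $f$ is convex, and $0\leq f(M)\leq KM^2$ by Jensen's inequality. So $u\geq0$, and only the case $u=0$ remains. In that case, $f(M)\geq0$ gives $G_{N,M}(A\cap B_\delta)\leq e^{N\delta M+o(N)}P_N(A)$. Hoeffding's inequality then shows that $\nu_\sigma$ converges to $P_1$. Finally, a convex function of one variable is differentiable outside a countable set.
\end{proof}

\section{Pure scalar models}\label{s.pure}

\begin{proof}[Proof of Theorem~\ref{t.pure}]
\emph{Part (1).} Here $c=q(1)$, the map $z\mapsto M(c,z)$ is a bijection of $(0,\infty)$, and $\xi_M^*(b)=\frac{p-1}pM^{-\frac2{p-1}}b^{\frac p{p-1}}$. Writing $A=\int_0^1(q(1)^{\frac p{p-1}}-q(s)^{\frac p{p-1}})\,\d s$, we have
\[
\Theta(c,q,e)=\inf_{M>0}\left\{Me+\frac{p-1}{2p}\,A\,M^{-\frac2{p-1}}\right\}.
\]
If $A=0$, this vanishes. Otherwise, the minimizer is $M=(A/(pe))^{\frac{p-1}{p+1}}$, and the minimum is $\frac{p+1}2Me=e^{\frac2{p+1}}\Theta_p(q)$. Thus $\cS(t^{(p+1)/2})$ is an infimum of affine functions of $t$.

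\emph{Part (2).} By Lemma~\ref{l.nonempty}, there is $e_0>0$ such that, for large $N$, some $\sigma\in\{-1,1\}^N$ satisfies $\cE_N(\sigma)\geq2e_0$. Take $P_1=\delta_0+\rho(\delta_{-1}+\delta_1)$ with $\rho\in(0,1)$. Then $\cS(e_0)\geq\cS(2e_0)\geq\log\rho$, and $e_0\in\cO$. Lemma~\ref{l.nonempty} also gives $\cS(0+)\geq0$. If $t\mapsto\cS(t^a)$ were concave, we would have
\begin{equation}\label{e.contra}
\cS(t^ae_0)\geq t\log\rho\qquad\text{for all }t\in(0,1).
\end{equation}

For $t\leq1/4$, at most $\exp(KNt\log(1/t))$ configurations have $2tN$ or fewer nonzero spins. For each of them, $\cE_N(\sigma)$ is centered Gaussian with variance at most $(2t)^p/(pN)$. It therefore reaches $t^ae_0$ with probability at most $\exp(-Nt^{2a-p}/K)$. Since $2a-p<1$, we can fix a small $t$, independent of $\rho$, for which the union bound is summable in $N$. For large $N$, every configuration with $\cE_N\geq t^ae_0$ then has more than $2tN$ nonzero spins. By Theorem~\ref{t.main},
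\[
\cS(t^ae_0)\leq\log3+2t\log\rho.
\]
This contradicts \eqref{e.contra} when $\rho<3^{-1/t}$.

\emph{Part (3).} For the counting measure, Jensen's inequality gives $\phi\geq0$. Let $e_*$ be the infimum in the statement. If $e>e_*$, then $\cS(e)<0$ by Part (1). By Theorem~\ref{t.main}, the number of configurations with $\cE_N\geq e$ is eventually less than one, so it is zero. If $0<e<e_*$, then $\cS(e_*)\geq0$ by Part (1). So $e\in\cO$, and $\{\cE_N\geq e\}$ is eventually nonempty. If $e_*=0$, the lower bound holds because the energy of a deterministic configuration tends to zero.
\end{proof}

\end{document}
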